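# A SHARP DIMENSION-FREE HÖLDER THRESHOLD FOR GENERIC STRONG KUHN-TUCKER OPTIMALITY IN PIECEWISE SMOOTH MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimization problems in $\mathbb R^n$ with $l$ objectives and finitely many inequality constraints, all piecewise $C^{1,\alpha}$. The problem is perturbed by subtracting one linear function from all objectives and by shifting the right-hand sides. If $\alpha\ge\sqrt2-1$, then for almost every perturbation the strong Kuhn-Tucker conditions hold, with strict complementarity, at all locally efficient solutions whose values lie outside a set of $(l-1)$-dimensional measure zero. No regularity condition, convexity or proper efficiency is assumed. For every $\alpha<\sqrt2-1$ this statement fails in sufficiently high dimension. For $l=1$, this determines the least Hölder smoothness that makes strict complementarity generic under these perturbations in all dimensions.

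**Key words:** *nonsmooth multiobjective optimization, strong Kuhn-Tucker conditions, regularity conditions, strict complementarity, generic property*

**Mathematics Subject Classification:** *90C29, 90C46, 90C31*

## 1 Introduction

A multiplier rule for a multiobjective problem says nothing about an objective whose multiplier is zero. One therefore looks for strong Kuhn-Tucker conditions, in which every objective has a positive multiplier. They can fail at efficient solutions even when there are no constraints. The usual remedy is a regularity condition, which restricts the objectives and the constraints together.

This approach goes back to Maeda [13]. Burachik and Rizvi [3] weakened his conditions for Geoffrion properly efficient solutions of smooth problems, and locally Lipschitz problems were treated in [10, 21]. In particular, Zhao [21] obtained positive multipliers from proper efficiency, an Abadie-type regularity condition and the closedness of certain cones. He asked how far the regularity condition can be weakened. A weaker condition appears in [20], and weakest constraint qualifications for smooth problems were found in [11, 18]. All these hypotheses concern a solution that is not known in advance.

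One can ask instead when positive multipliers are typical, so that nothing needs to be checked at the solution. Clarke [4] proved that a scalar Lipschitz program with inequality constraints has multipliers for almost every right-hand side. Their positivity is more delicate. Spingarn and Rockafellar [16] obtained strict complementarity for almost all linear perturbations of the objective and almost all right-hand sides. They used Sard's theorem, with a $C^2$ objective and $C^n$ constraints on $\mathbb R^n$. Related generic results are known for convex and lower-$C^2$ functions [7], for semialgebraic problems [2, 6], and for smooth strongly convex multiobjective problems [12]. They rely on second-order structure or on definability.

Starting from the question in [21], we determine how much smoothness is needed when the dimension is arbitrary. We subtract a common linear function from the $l$ objectives and shift the right-hand sides. For $l=1$ these are the perturbations of [16]. We prove the following.

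- If the data are piecewise $C^{1,\alpha}$ with $\alpha\ge\sqrt2-1$, then almost every perturbed problem has positive multipliers for all objectives and all active constraints, at $\mathcal H^{l-1}$-almost every locally efficient value (Theorem 4.2).
- If $\alpha<\sqrt2-1$, this fails for suitable $C^{1,\alpha}$ data in a dimension depending on $\alpha$, already for two objectives without constraints (Theorem 5.2).

The number $\sqrt2$ appears because smoothness is used twice. It makes a value function flat when positive multipliers do not exist, and it controls the bending of a hypersurface that contains the solutions. The product of the two orders must be at least $2$.

The preparatory Lemma 3.1 combines Clarke's argument [4] with a well-known use of Alexandrov's theorem. The counterexample borrows the devices of flat functions on Cantor sets from Whitney [19] and of gradients prescribed on large sets from Alberti [1]. To our knowledge, the null set theorem of Section 3, the construction of Section 5 and the threshold are new.

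## 2 Preliminaries

For vectors, $y\leqq y'$ means $y_i\le y_i'$ for all $i$. We write $\mathbf 1$ for a vector of ones, $e_\nu$ for a coordinate vector, and $t_+=\max\{t,0\}$. Lebesgue measure is denoted by $\operatorname{meas}$ and $s$-dimensional Hausdorff measure by $\mathcal H^s$. Thus an $\mathcal H^0$-null set is empty.

Let $f_i$, $i\in I=\{1,\dots,l\}$, and $g_j$, $j\in J=\{1,\dots,m\}$, be locally Lipschitz on $\mathbb R^n$, where $l\ge1$ and $m\ge0$. For $v\in\mathbb R^n$ and $u\in\mathbb R^m$, consider
$$
\mathrm P(v,u)\qquad \min\ f^v(x)=\big(f_1(x)-\langle v,x\rangle,\dots,f_l(x)-\langle v,x\rangle\big)\quad\text{s.t. } g(x)\leqq u .
$$
Put $S(u)=\{x\mid g(x)\leqq u\}$ and $J(x,u)=\{j\in J\mid g_j(x)=u_j\}$. The Clarke derivative and subdifferential [5] of a function $\varphi$ are denoted by $\varphi^\circ(x,d)$ and $\partial_c\varphi(x)$. Recall that $\varphi^\circ(x,d)=\max\{\langle\xi,d\rangle\mid\xi\in\partial_c\varphi(x)\}$.

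**Definition 2.1** ([9])**.** A point $\bar x\in S(u)$ is locally efficient for $\mathrm P(v,u)$ if no $x\in S(u)$ near $\bar x$ satisfies $f^v(x)\leqq f^v(\bar x)$ and $f^v(x)\ne f^v(\bar x)$. It is locally Geoffrion properly efficient if, for some $M>0$ and all $x\in S(u)$ near $\bar x$,
$$
\max_{i}\big(f_i^v(\bar x)-f_i^v(x)\big)\le M\max_{i}\big(f_i^v(x)-f_i^v(\bar x)\big).
$$

**Definition 2.2.** Let $0<\alpha\le1$. A function is $C^{1,\alpha}$ if it is differentiable and its gradient is locally $\alpha$-Hölder. A continuous function $\varphi$ is piecewise $C^{1,\alpha}$ if every point has an open neighbourhood on which $\varphi(x)\in\{\varphi_1(x),\dots,\varphi_r(x)\}$ for finitely many $C^{1,\alpha}$ functions $\varphi_1,\dots,\varphi_r$, called pieces.

This class is closed under sums, products, maxima and minima.

**Lemma 2.3** ([15, Chapter 4])**.** *A piecewise $C^{1,\alpha}$ function $\varphi$ is locally Lipschitz, and each $\partial_c\varphi(x)$ is a polytope. For all $x$ and $d$,*
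$$
\varphi(x+hd)\le\varphi(x)+h\varphi^\circ(x,d)+O(h^{1+\alpha})\qquad(h\downarrow0).
$$

*Proof.* A piece $\varphi_i$ is essentially active at $x$ if $x\in\operatorname{cl}\operatorname{int}\{\varphi=\varphi_i\}$. It is shown in [15] that $\varphi$ is locally Lipschitz, that near $x$ it is a selection of these pieces, and that $\partial_c\varphi(x)$ is the convex hull of their gradients at $x$. Taylor's formula for these pieces gives the inequality. □

The next lemma is a form of Tucker's alternative; compare [10].

**Lemma 2.4.** *Let $A_1,\dots,A_r\subseteq\mathbb R^n$ be nonempty polytopes. Suppose that no $d$ satisfies $\max_{\xi\in A_i}\langle\xi,d\rangle\le0$ for all $i$ with at least one strict inequality. Then $0\in\sum_i\lambda_iA_i$ for some $\lambda_1,\dots,\lambda_r>0$.*

*Proof.* For each $i$, the set $A_i+\sum_{k\ne i}\mathbb R_+A_k$ is a polyhedron. It contains $0$, since otherwise strict separation gives a forbidden $d$. Add these $r$ inclusions and use the convexity of the $A_i$. □

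**Lemma 2.5** ([17, Chapter VI, Theorems 2 and 4])**.** *Let $X\subseteq\mathbb R^n$ be nonempty and compact, and let $1<a<2$.*

(i) *Suppose that $F:X\to\mathbb R$ and $v:X\to\mathbb R^n$ satisfy, uniformly for $x,x'\in X$,*
$$
|v(x')-v(x)|=O(|x'-x|^{a-1}),\qquad F(x')-F(x)-\langle v(x),x'-x\rangle=O(|x'-x|^a).
$$
*Then $F$ has an extension to $\mathbb R^n$ whose gradient is bounded, globally $(a-1)$-Hölder, and equal to $v$ on $X$.*

(ii) *There is a $C^{1,a-1}$ function $\Theta\ge\operatorname{dist}(\cdot,X)^a$ that vanishes on $X$ together with its gradient.*

Part (i) is Whitney's extension theorem. For (ii), take a multiple of the $a$-th power of the regularized distance to $X$. Off $X$, its first and second derivatives are $O(\operatorname{dist}^{a-1})$ and $O(\operatorname{dist}^{a-2})$, which gives the Hölder bound.

## 3 Generic Regularity

This section establishes the properties that will replace a regularity condition.

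Fix a closed ball $C\subseteq\mathbb R^n$. For $r=(y,u)\in\mathbb R^l\times\mathbb R^m$ we use the scalarization of [14]:
$$
\psi(x,v,y)=\max_{i\in I}\big(f_i^v(x)-y_i\big),\qquad V(v,r)=\min\{\psi(x,v,y)\mid x\in S(u)\cap C\},\tag{3.1}
$$
where $\min\varnothing=+\infty$. The function $V$ is lower semicontinuous, and it is nonincreasing in each coordinate of $r$. When finite, it is concave and Lipschitz in $v$.

For $k\in\mathbb N$, let $R_k$ be the set of $(v,r)$ such that $V(v,r)$ is finite and
$$
V(v+p,r)+V(v-p,r)\ge2V(v,r)-k|p|^2\quad\text{for all }p\in\mathbb R^n,\tag{3.2}
$$
$$
V(v,r+s\mathbf 1)\ge V(v,r)-ks\quad\text{for all }s\ge0.\tag{3.3}
$$
The sets $R_k$ increase with $k$. They are Borel, because it suffices to test rational $p$ and $s$.

**Lemma 3.1.** *Almost every $(v,r)$ with $V(v,r)<\infty$ belongs to some $R_k$. On $R_k$, the minimizer $x(v,r)$ in (3.1) is unique, is a Borel function of $(v,r)$, and satisfies*
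$$
\psi(z,v,y)\ge V(v,r)+\frac1{4k}|z-x(v,r)|^2\quad\text{for all }z\in S(u)\cap C.\tag{3.4}
$$

*Proof.* Fix $r$. By Alexandrov's theorem [8], for almost every $v$ inequality (3.2) holds with some $k$ for all small $p$. Lipschitz continuity extends it to all $p$, with a larger $k$.

On each line in the direction $(0,\mathbf 1)$, the function $V$ is monotone, hence differentiable at almost every point where it is finite. At such a point (3.3) holds with some $k$ for small $s$. It extends to all $s\ge0$ because $V(v,r+s\mathbf 1)\ge\min_C\psi(\cdot,v,y)-s$. Both exceptional sets are Borel, so Fubini's theorem proves the first assertion.

Let $(v,r)\in R_k$, let $x$ be a minimizer, and let $z\in S(u)\cap C$. Then
$$
V(v+p,r)\le\psi(z,v,y)-\langle p,z\rangle,\qquad V(v-p,r)\le V(v,r)+\langle p,x\rangle .
$$
Insert these bounds in (3.2) with $p=(z-x)/(2k)$. This gives (3.4), and hence uniqueness. The second bound and (3.2) also show that $x=-\nabla_vV(v,r)$, which is a Borel function. □

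The next theorem is the main step. It concerns solutions that follow a moving level set while the optimal value remains flat.

**Theorem 3.2.** *Let $a,b\in(1,2)$ with $ab\ge2$, and let $G$ be $C^{1,b-1}$ near $C$. Let $E\subseteq\mathbb R^n\times\mathbb R$ be a bounded Borel set, and let $V:E\to\mathbb R$ and $x:E\to C$ be Borel maps. Suppose that there are $c,L,h_0>0$ such that, whenever the arguments belong to $E$ and $0<h\le h_0$,*

(i) $G(x(v,t))=t$;

(ii) $V(v',t)+\langle v'-v,x(v',t)\rangle\ge V(v,t)+c|x(v',t)-x(v,t)|^2$;

(iii) $c|x(v,t+h)-x(v,t)|^2\le V(v,t)-V(v,t+h)\le Lh^a$.

*Then $\operatorname{meas}E=0$.*

*Proof.* Fix a large number $K$. For $\rho\in(0,1)$ so small that $h=K\rho^b\le h_0$, put
$$
W(v,t)=V(v,t)-V(v,t+h),\qquad E_\rho=\{(v,t)\in E\mid (v,t+h)\in E,\ W(v,t)\le\rho^2\}.
$$
All implied constants below are independent of $K$, $\rho$ and the points considered.

*Step 1: $\operatorname{meas}E_\rho\to\operatorname{meas}E$ as $\rho\to0$.* Choose an integer $M$ with $LK^aM^{1-a}\le1$. If $(v,t+ih/M)\in E$ for $i=0,\dots,M$, then (iii) and $ab\ge2$ give
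$$
W(v,t)\le ML(h/M)^a\le\rho^{ab}\le\rho^2 .
$$
By continuity of translations in $L^1$, the measure of the set of such $(v,t)$ tends to $\operatorname{meas}E$.

*Step 2: a family of tubes.* Fix $t$ and let $F=\{v\mid(v,t)\in E_\rho\}$. For $v\in F$ write
$$
x=x(v,t),\qquad x_+=x(v,t+h),\qquad \xi=\rho^{2-b}\nabla G(x).
$$
Primes denote the same objects for $v'\in F$. By (iii), $|x_+-x|=O(\rho)$. By (i) and Taylor's formula, $\langle\xi,x_+-x\rangle=K\rho^2+O(\rho^2)$. For large $K$ it follows that
$$
\langle\xi,x_+-x\rangle\ge K\rho^2/2,\qquad \rho=O(|\xi|/K).\tag{3.5}
$$
For $A\ge1$ define
$$
T_A(v)=\{v+s\xi+p\mid |s|\le A,\ |p|\le A\rho\}.
$$

Suppose that $v,v'\in F$ and $v'-v=s\xi+s'\xi'+p$, where $|s|,|s'|\le A$ and $|p|\le A\rho$. Since $G(x)=G(x')$, both $\langle\xi,x'-x\rangle$ and $\langle\xi',x'-x\rangle$ are $O(\rho^{2-b}|x'-x|^b)$. Adding (ii) to the same inequality with $v$ and $v'$ exchanged, we get
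$$
2c|x'-x|^2\le\langle v'-v,x'-x\rangle\le O\big(A\rho^{2-b}|x'-x|^b\big)+A\rho|x'-x| .
$$
Since $b<2$, this implies, with constants that also depend on $A$,
$$
|x'-x|=O(\rho),\qquad |\xi'-\xi|=O(\rho).\tag{3.6}
$$
Apply this with $A=2$. We obtain a constant $A_0$ such that, for $v,v'\in F$,
$$
T_1(v)\cap T_1(v')\ne\varnothing\quad\Longrightarrow\quad v'\in T_{A_0}(v).\tag{3.7}
$$

*Step 3: $F$ fills a small part of each tube.* Let $v\in F$ and $v'=v+s\xi+p\in F$, with $|s|\le A_0$ and $|p|\le A_0\rho$. By (3.6), the points $x',x_+,x_+'$ are all within $O(\rho)$ of $x$. Also $G(x')=G(x)$ and $G(x'_+)=G(x_+)$. Taylor's formula at $x$ shows that $\langle\xi,x'-x\rangle$ and $\langle\xi,x'_+-x_+\rangle$ are $O(\rho^2)$. Therefore
$$
\langle v'-v,x'-x\rangle=O(\rho^2),\qquad\langle v'-v,x_+'-x_+\rangle=O(\rho^2).
$$
By (ii),
$$
-\langle v'-v,x'\rangle\le V(v',t)-V(v,t)\le-\langle v'-v,x\rangle ,
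$$
and the analogous bounds hold at the level $t+h$. Subtraction gives
$$
W(v',t)-W(v,t)=\langle v'-v,x_+-x\rangle+O(\rho^2)=s\langle\xi,x_+-x\rangle+O(\rho^2).
$$
Both values of $W$ lie in $[0,\rho^2]$, so (3.5) yields $|s|=O(1/K)$. Thus $F\cap T_{A_0}(v)$ lies within $A_0\rho$ of a segment of length $O(|\xi|/K)$. Using (3.5) again,
$$
\operatorname{meas}\big(F\cap T_{A_0}(v)\big)=O\big(\rho^{n-1}|\xi|/K\big)=O(1/K)\operatorname{meas}T_1(v).\tag{3.8}
$$

*Step 4: covering.* The tubes $T_1(v)$, $v\in F$, lie in a fixed bounded set, and each contains a ball of radius $\rho$. Choose a maximal disjoint family of them. By (3.7), the corresponding tubes $T_{A_0}$ cover $F$. Summing (3.8) gives $\operatorname{meas}F=O(1/K)$.

Integration in $t$ gives $\operatorname{meas}E_\rho=O(1/K)$. Let $\rho\to0$ and use Step 1, then let $K\to\infty$. □

## 4 Strong Kuhn-Tucker Conditions

As in [21], we first prove a primal condition. For $x\in S(u)$, consider the following system in $d\in\mathbb R^n$:
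$$
\begin{cases}
f_i^\circ(x,d)-\langle v,d\rangle\le0,& i\in I,\\
g_j^\circ(x,d)\le0,& j\in J(x,u),\\
\text{at least one of these inequalities is strict.}
\end{cases}\tag{4.1}
$$

**Theorem 4.1.** *Let all $f_i$ and $g_j$ be piecewise $C^{1,\alpha}$ with $\alpha\ge\sqrt2-1$. For almost every $(v,u)$ there is a set $Z(v,u)\subseteq\mathbb R^l$ with $\mathcal H^{l-1}(Z(v,u))=0$ and the following property. If $x$ is locally efficient for $\mathrm P(v,u)$ and $f^v(x)\notin Z(v,u)$, then (4.1) has no solution.*

*Proof.* We may assume $\alpha=\sqrt2-1$. Put $a=\sqrt2$. Consider the closed balls with rational centre and radius on a neighbourhood of which all the data are represented by finitely many pieces. Every locally efficient point is interior to such a ball $C$ and efficient relative to $S(u)\cap C$. There are countably many balls, so we may fix $C$ and its pieces.

Call $(v,r)=(v,y,u)$ *degenerate* if the minimum in (3.1) is attained at some $x\in\operatorname{int}C$ at which (4.1) is solvable and
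$$
f_1(x)-y_1=\dots=f_l(x)-y_l.\tag{4.2}
$$
We claim that the degenerate parameters form a null set. By Lemma 3.1, it suffices to consider those in $\bigcup_kR_k$, for which $x=x(v,r)$.

Take such a parameter and a solution $d$ of (4.1). Choose a strict inequality in (4.1), and scale $d$ so that its left-hand side is less than $-1$. Let $\nu\in\{1,\dots,l+m\}$ be the corresponding coordinate of $r$. Inactive constraints remain satisfied near $x$. Hence, by Lemma 2.3, for all large $k$ and $0\le h\le1/k$ the point $z=x+hd$ lies in $C$ and satisfies
$$
\big(f^v(z),g(z)\big)\leqq\big(y+V(v,r)\mathbf 1,\,u\big)-he_\nu+kh^a\mathbf 1 .
$$
Consequently,
$$
V(v,r-he_\nu+kh^a\mathbf 1)\le V(v,r)\qquad(0\le h\le1/k).\tag{4.3}
$$

The case $\nu=l=1$ cannot occur. Indeed, by (3.3) the left-hand side of (4.3) would then be at least $V(v,r)+h-k^2h^a$. In the other cases $x$ lies on a level set, as follows.

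- If $\nu=l+j$, then $G(x(v,r))=r_\nu$ for a piece $G$ of $g_j$.
- If $\nu\le l$ and $l\ge2$, choose $\nu'\in I\setminus\{\nu\}$. By (4.2), $G(x(v,r))+r_{\nu'}=r_\nu$, where $G$ is a piece of $f_\nu$ minus a piece of $f_{\nu'}$.

There are countably many choices of $k,\nu,\nu'$ and $G$. Fix one. Let $\widetilde E$ be the set of all $(v,r)\in R_k$ with $|(v,r)|\le k$ that satisfy (4.3) and the chosen level equation. The supremum over $h$ of the left-hand side of (4.3) is lower semicontinuous, so $\widetilde E$ is Borel.

Freeze all coordinates of $r$ except $t=r_\nu$, and write $r=r(t)$. We apply Theorem 3.2, with $b=a$, to the resulting section of $\widetilde E$. Condition (i) is the level equation, after a constant is added to $G$ if necessary. Condition (ii) is (3.4) with $z=x(v',r(t))$.

To check (iii), let $(v,r(t))$ and $(v,r(t+h))$ belong to $\widetilde E$, with $0<h\le1/k$. The point $x(v,r(t))$ is feasible for the parameter $r(t+h)$, and its scalarized value there is at most $V(v,r(t))$. So (3.4) gives the first inequality of (iii). For the second, use (3.3) at $r(t)$ and (4.3) at $r(t+h)$:
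$$
V(v,r(t))\le V\big(v,r(t)+kh^a\mathbf 1\big)+k^2h^a\le V(v,r(t+h))+k^2h^a .
$$
Every section is therefore null. By Fubini's theorem $\widetilde E$ is null, and the claim follows.

Now fix $(v,u)$ such that the set of $y$ with $(v,y,u)$ degenerate is null. Almost every $(v,u)$ has this property. Let $Z$ consist of the values $f^v(x)$ of those $x\in\operatorname{int}C$ that are efficient relative to $S(u)\cap C$ and at which (4.1) is solvable. Such an $x$ attains the minimum in (3.1) and satisfies (4.2) for every $y\in f^v(x)+\mathbb R\mathbf 1$. Thus $Z+\mathbb R\mathbf 1$ is null in $\mathbb R^l$. If $\pi$ is the orthogonal projection onto $\mathbf 1^\perp$, it follows that $\mathcal H^{l-1}(\pi Z)=0$.

By efficiency, any difference $z$ of two elements of $Z$ satisfies $\min_iz_i\le0\le\max_iz_i$. Hence
$$
|z|_\infty\le\max_iz_i-\min_iz_i\le2|\pi z|_\infty .
$$
So $Z$ is a Lipschitz image of $\pi Z$, and $\mathcal H^{l-1}(Z)=0$. □

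**Theorem 4.2.** *Let all $f_i$ and $g_j$ be piecewise $C^{1,\alpha}$ with $\alpha\ge\sqrt2-1$. For almost every $(v,u)$ the following holds. At each locally efficient solution $x$ of $\mathrm P(v,u)$ whose value is outside the $\mathcal H^{l-1}$-null set $Z(v,u)$, there are multipliers such that*
$$
0\in\sum_{i\in I}\lambda_i\big(\partial_cf_i(x)-v\big)+\sum_{j\in J}\mu_j\partial_cg_j(x),\tag{4.4}
$$
$$
\lambda_i>0\ \ (i\in I),\qquad\mu_j>0\ \ (j\in J(x,u)),\qquad\mu_j=0\ \ (j\notin J(x,u)).\tag{4.5}
$$

*Proof.* By Lemma 2.3, the sets $\partial_cf_i(x)-v$, $i\in I$, and $\partial_cg_j(x)$, $j\in J(x,u)$, are polytopes. Apply Theorem 4.1 and Lemma 2.4. □

For $l=1$ the set $Z(v,u)$ is empty. This gives the strict complementarity statement of [16] under much weaker smoothness.

**Corollary 4.3.** *Let $l=1$ and let the data be piecewise $C^{1,\alpha}$ with $\alpha\ge\sqrt2-1$. For almost every $(v,u)$, every local minimizer of $\mathrm P(v,u)$ is a Kuhn-Tucker point with a strictly complementary multiplier.*

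We can also return to the conditions of [21]. The strongest of them is the generalized Cottle regularity condition (GCRC). It requires, for each $i\in I$, a direction $d^i$ in which all other objectives and all active constraints have negative Clarke derivative.

**Corollary 4.4.** *Let $l\ge2$, let the data be $C^{1,\alpha}$ with $\alpha\ge\sqrt2-1$, and let $(v,u)$ and $x$ be as in Theorem 4.2. Suppose that the vectors*
$$
\nabla f_i(x)-\nabla f_1(x)\quad(i\ge2),\qquad\nabla g_j(x)\quad(j\in J(x,u))\tag{4.6}
$$
*are linearly independent. Then (GCRC) holds at $x$, and $x$ is locally Geoffrion properly efficient.*

*Proof.* By independence of (4.6), every linear relation among the vectors $\nabla f_i^v(x)$ and the active gradients $\nabla g_j(x)$ is a multiple of (4.4). Since $\lambda_i>0$, the vectors that remain after deleting $\nabla f_i^v(x)$ are independent. This gives $d^i$.

Suppose that $x$ is not locally properly efficient. Then there are an index $i$ and feasible points $x_k\to x$ at which $f_i^v$ is lower than at $x$ by some $\gamma_k>0$, while no objective is higher by more than $\gamma_k/k$. For large $k$, the point $x_k+\gamma_kk^{-1/2}d^i$ is feasible and improves on $x$ in every objective. These points tend to $x$, which contradicts local efficiency. □

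**Remark 4.5.** Neither the exceptional set nor the perturbation can be omitted from Theorem 4.2, even for $C^\infty$ data.

**Example 4.6.** Let $n=1$ and $m=0$. If $f_1=(x-1)^2/2$ and $f_2=(x+1)^2/2$, then for every $v$ the efficient points $v\pm1$ have no positive multipliers.

Next, let $f_2=-x$, and let $f_1$ be a strictly increasing $C^\infty$ function whose derivative vanishes on a Cantor set of positive measure. For $v=0$ all points are efficient. The points of the Cantor set have no positive multipliers, and their values form a set of positive $\mathcal H^1$ measure.

## 5 Sharpness of the Exponent

We now construct counterexamples whenever the inequality $ab\ge2$ of Theorem 3.2 fails.

**Theorem 5.1.** *Let $a,b\in(1,2)$ with $ab<2$. There exist a dimension $n$, functions $f\in C^{1,a-1}(\mathbb R^n)$ and $g\in C^{1,b-1}(\mathbb R^n)$ with $\partial g/\partial x_n\equiv1$, and compact sets $Q\subseteq\mathbb R^n$ and $U\subseteq[0,1]$ of positive measure, with the following property. For each $(v,u)\in Q\times U$ there is a point $x$ such that $g(x)=u$, $\nabla f(x)=v$ and*
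$$
f(z)-f(x)-\langle v,z-x\rangle+3\,(g(z)-u)_+>0\qquad\text{for all }z\ne x.\tag{5.1}
$$

*Proof.* Let $a^*=a/(a-1)>2$. The inequality $ab<2$ is equivalent to $1/(2-b)<a^*/2$. Choose a rational number between these two numbers, and write it as $M/N$ with large integers $M>N$. Then
$$
2M+3<a^*N,\qquad b(M+3)<2M+2-N.\tag{5.2}
$$
Put $n=N+1$ and write $v=(p,q)\in\mathbb R^N\times\mathbb R$. Define
$$
\varepsilon_k=2^{-k^2},\quad P_k=\frac{\varepsilon_{k-1}}{\varepsilon_k}=2^{2k-1},\quad\eta_k=k^{-2},\quad\tau_k=\varepsilon_k^{2M+2-2N},\quad s_k=\frac{\varepsilon_k^{M+3}}{P_k^2}.
$$
We have $\eta_kP_k\to\infty$, and $(kP_k)^A\varepsilon_k^\theta\to0$ for all $A,\theta>0$. Fix $k_0$ so large that the finitely many estimates below that use these facts hold for all $k>k_0$. Sums over $k$ run over $k>k_0$ unless stated otherwise.

*Step 1: the parameters and the points.* At stage $k\ge k_0$ we use three grids through the origin:

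- mesh $\varepsilon_k^M$ for each coordinate of $p$;
- mesh $\varepsilon_k^N$ for $q$;
- mesh $\varepsilon_k^{2M+3-N}$ for $u$.

The grids of successive stages are nested. In each coordinate, start with the interval from $0$ to the mesh of stage $k_0$. For every $k\ge k_0$, remove the points whose distance from the stage-$k$ grid is less than $\eta_k$ times its mesh. The remaining set is compact and has relative measure at least $1-2\sum_{k\ge k_0}\eta_k>0$. Let $\Omega=Q\times U$ be the product of these sets.

For $\omega=(p,q,u)\in\Omega$, let $p_k,q_k,u_k$ be the centres of the stage-$k$ cells containing $p,q,u$. Each $q$-interval of stage $k-1$ contains $P_k^N$ intervals of stage $k$. Label them bijectively by $\{0,\dots,P_k-1\}^N$. Let $\xi_k\in\mathbb R^N$ be $s_k$ times the label of the interval containing $q$, and put
$$
d_k=(q_k-\varepsilon_k^N)-(q_{k-1}-\varepsilon_{k-1}^N).
$$
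Both $\xi_k$ and $d_k$ are determined by $q_k$. Since $|q_k-q_{k-1}|\le(\varepsilon_{k-1}^N-\varepsilon_k^N)/2$, we have
$$
d_k>0,\qquad\sum_{j\ge k}d_j=q-q_{k-1}+\varepsilon_{k-1}^N\le2\varepsilon_{k-1}^N.\tag{5.3}
$$
Define
$$
Y=\sum_k(\varepsilon_k^3p_k+\xi_k),\qquad\gamma=\sum_k\tau_kq_k,\qquad x=x(\omega)=(Y,\,u+\gamma),
$$
$$
F=qu+\sum_k\Big(\tfrac12\varepsilon_k^3|p_k|^2+\tfrac12\tau_kq_k^2+\langle p_k,\xi_k\rangle-d_ku_k\Big).
$$
The series converge uniformly and their terms are locally constant on $\Omega$. So these functions are continuous. Primes will denote the same quantities for a second parameter $\omega'\in\Omega$.

*Step 2: construction of $g$.* We claim that
$$
|\gamma-\gamma'|\le|Y-Y'|^b.\tag{5.4}
$$
This is clear if $q=q'$. Otherwise let $k>k_0$ be the first stage with $q_k\ne q_k'$. Then
$$
|\gamma-\gamma'|\le\varepsilon_{k-1}^N\sum_{j\ge k}\tau_j\le2P_k^N\varepsilon_k^{2M+2-N}.\tag{5.5}
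$$
Moreover, $\xi_j=\xi_j'$ for $j<k$, $s_k\le|\xi_k-\xi_k'|_\infty\le P_ks_k$, and
$$
\sum_{j>k}|\xi_j-\xi_j'|_\infty\le\varepsilon_k^M\sum_{j>k}\varepsilon_j^3\le s_k/4 .
$$

If $p_k=p_k'$, then $\sum_j\varepsilon_j^3|p_j-p_j'|_\infty\le\varepsilon_k^M\sum_{j>k}\varepsilon_j^3\le s_k/4$. Hence $|Y-Y'|\ge s_k/2$.

If $p_k\ne p_k'$, choose a coordinate in which they differ. In that coordinate, all nonzero differences $p_j-p_j'$ have the same sign. Hence
$$
|Y-Y'|\ge\varepsilon_k^{M+3}-P_ks_k-s_k/4\ge s_k/2 .
$$
In both cases, (5.4) follows from (5.5) and the second inequality in (5.2).

By (5.4), $\gamma$ is a function of $Y$, and Lemma 2.5(i) applies to it with exponent $b$ and zero gradient. Let $\Gamma$ be the extension to $\mathbb R^N$, and put
$$
g(z)=z_n-\Gamma(z_1,\dots,z_N).
$$
Then $g$ is $C^{1,b-1}$, has a global Lipschitz constant $L$, and satisfies $g(x(\omega))=u$.

*Step 3: comparison of two points.* Put $D(\omega,\omega')=F'-F-\langle v,x'-x\rangle$. We claim that
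$$
D(\omega,\omega')\ge|v-v'|^{a^*}-(u'-u)_+^a,\quad\text{with strict inequality if }u'<u.\tag{5.6}
$$
By (5.3), $q'-q=\sum_k(d_k'-d_k)$. Substituting the definitions therefore gives
$$
D(\omega,\omega')=\sum_k(A_k+B_k)+\sum_kd_k(u_k-u_k'),\tag{5.7}
$$
where
$$
A_k=\tfrac12\varepsilon_k^3\big(|p_k'-p|^2-|p_k-p|^2\big)+\tfrac12\tau_k\big((q_k'-q)^2-(q_k-q)^2\big),
$$
$$
B_k=\langle p_k'-p_k,\xi_k'\rangle+\langle p_k-p,\xi_k'-\xi_k\rangle+(d_k'-d_k)(u'-u_k').
$$

If $|\theta|\le\frac12-\eta_k$ and $i$ is an integer, then $(i-\theta)^2-\theta^2\ge2\eta_ki^2$. Applying this in each coordinate, we get
$$
A_k\ge H_k:=\eta_k\big(\varepsilon_k^3|p_k-p_k'|^2+\tau_k|q_k-q_k'|^2\big).
$$

We show that $|B_k|\le H_k/2$. Either $p_k=p_k'$ or $|p_k-p_k'|\ge\varepsilon_k^M$. So the first term of $B_k$ has modulus at most
$$
\sqrt N\,P_ks_k|p_k-p_k'|\le\frac{\sqrt N}{P_k}\,\varepsilon_k^3|p_k-p_k'|^2\le\tfrac12\eta_k\varepsilon_k^3|p_k-p_k'|^2 .
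$$
The other two terms vanish if $q_k=q_k'$. Otherwise the sum of their moduli is at most
$$
(N+P_k^N)\,\varepsilon_k^{2M+3}\le\tfrac12\eta_k\varepsilon_k^{2M+2}\le\tfrac12\eta_k\tau_k|q_k-q_k'|^2 .
$$
Thus $A_k+B_k\ge H_k/2\ge0$ for every $k$.

If $v\ne v'$, let $k$ be the first stage with $(p_k,q_k)\ne(p_k',q_k')$. Then
$$
H_k\ge\eta_k\varepsilon_k^{2M+3},\qquad|v-v'|\le\sqrt n\,P_k^N\varepsilon_k^N .
$$
By the first inequality in (5.2), the first sum in (5.7) is at least $|v-v'|^{a^*}$. This bound also holds when $v=v'$.

The second sum in (5.7) is zero if $u'=u$ and positive if $u'<u$. If $u'>u$, let $k$ be the first stage with $u_k\ne u_k'$. The definition of $U$ and (5.3) give
$$
u'-u\ge\eta_k\varepsilon_k^{2M+3-N},\qquad\sum_jd_j|u_j-u_j'|\le2\varepsilon_{k-1}^{2M+3}.
$$
The first inequality in (5.2) is equivalent to $a(2M+3-N)<2M+3$. Hence the last sum is at most $(u'-u)^a$. This proves (5.6).

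*Step 4: construction of $f$.* We have
$$
D(\omega,\omega')+D(\omega',\omega)=\langle v'-v,x'-x\rangle,\qquad|u-u'|\le L|x-x'|.
$$
So (5.6) yields
$$
2|v-v'|^{a^*}\le|v-v'|\,|x-x'|+L^a|x-x'|^a .
$$
By Young's inequality, $|v-v'|=O(|x-x'|^{a-1})$. In particular, $x(\omega)$ determines $\omega$. The same relations give
$$
-L^a|x-x'|^a\le D(\omega,\omega')\le|v-v'|\,|x-x'|+L^a|x-x'|^a,
$$
so $D(\omega,\omega')=O(|x-x'|^a)$.

Lemma 2.5(i) now applies to $F$ and $v$ on the compact set $X=x(\Omega)$. Let $f$ be the resulting extension plus a large multiple of the function $\Theta$ from Lemma 2.5(ii). Then $f(x(\omega))=F$ and $\nabla f(x(\omega))=v$. If the multiple is large enough, then
$$
f(z)\ge F'+\langle v',z-x'\rangle+(2L^a+2)\delta^a\tag{5.8}
$$
whenever $x'=x(\omega')$ is a point of $X$ nearest to $z$ and $\delta=|z-x'|$.

*Step 5: proof of (5.1).* Fix $\omega$ and $z$. Take $\omega'$ and $\delta$ as in (5.8), and put $\kappa=(g(z)-u)_+$. Since $u'\le g(z)+L\delta$ and $u,u'\in[0,1]$, we have $(u'-u)_+\le\min\{1,\kappa\}+L\delta$. This bound and Young's inequality give
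$$
(u'-u)_+^a\le2\kappa+2L^a\delta^a,\qquad|v-v'|\,\delta\le\tfrac12|v-v'|^{a^*}+\delta^a .
$$
By (5.8) and (5.6), the left-hand side of (5.1) is at least
$$
D(\omega,\omega')-|v-v'|\,\delta+(2L^a+2)\delta^a+3\kappa\ \ge\ \tfrac12|v-v'|^{a^*}+\delta^a+\kappa .
$$
If the last expression is zero, then $z=x'$, $v'=v$ and $u'\le u$. For $z\ne x$ this forces $u'<u$. The left-hand side of (5.1) then equals $D(\omega,\omega')$, which is positive by (5.6). □

**Theorem 5.2.** *Let $0<\alpha<\sqrt2-1$, and let $l\ge1$ and $m\ge0$ satisfy $l+m\ge2$. In some finite dimension there is a problem with $l$ objectives and $m$ constraints, all $C^{1,\alpha}$, with the following property. For a set of perturbations of positive measure, the globally efficient solutions at which (4.4)–(4.5) cannot be satisfied have a set of values of positive $\mathcal H^{l-1}$ measure.*

*Proof.* Take $f,g,Q,U$ from Theorem 5.1 with $a=b=1+\alpha$. Constraints $0\le u_j$ are inactive when $u_j>0$ and may be added freely. So it suffices to treat two cases.

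Let $l=m=1$ and $(v,u)\in Q\times U$. By (5.1), $x$ is the unique minimizer of $f-\langle v,\cdot\rangle$ subject to $g\le u$. The constraint is active. Since $\nabla f(x)=v$ and $\nabla g(x)\ne0$, its multiplier must be zero.

Let $l\ge2$ and $m=0$. Introduce further variables $\zeta=(\zeta_3,\dots,\zeta_l)$, absent if $l=2$, and put
$$
f_1(z,\zeta)=f(z)+\tfrac12|\zeta|^2,\qquad f_2=f_1+6g(z),\qquad f_i=f_1+\zeta_i\quad(i\ge3).
$$
Consider a perturbation $(v,w)\in Q\times\mathbb R^{l-2}$. Choose $u\in U$, the corresponding point $x$, and any $\bar\zeta$ with $\theta_i:=w_i-\bar\zeta_i\in[0,\frac1{2l}]$ for $i\ge3$. When we move from $(x,\bar\zeta)$ to $(z,\zeta)$, the largest increment of a perturbed objective is
$$
f(z)-f(x)-\langle v,z-x\rangle+\tfrac12|\zeta-\bar\zeta|^2-\sum_{i\ge3}\theta_i(\zeta_i-\bar\zeta_i)+\Lambda,
$$
where
$$
\Lambda=\max\{0,\ 6(g(z)-u),\ \zeta_3-\bar\zeta_3,\dots,\zeta_l-\bar\zeta_l\}.
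$$
Since $\sum_i\theta_i\le\frac12$, we have $\Lambda\ge3(g(z)-u)_++\sum_i\theta_i(\zeta_i-\bar\zeta_i)$. By (5.1), the largest increment is positive unless $(z,\zeta)=(x,\bar\zeta)$. So $(x,\bar\zeta)$ is efficient.

At this point, the $z$-gradient of the second perturbed objective is $6\nabla g(x)\ne0$, and the $z$-gradients of the others vanish. Thus (4.4) forces $\lambda_2=0$.

Finally, the linear map $y\mapsto(y_i-y_1)_{i\ge2}$ sends the values of these points onto $6U\times\prod_{i\ge3}[w_i-\frac1{2l},w_i]$. This set has positive measure in $\mathbb R^{l-1}$, so the set of values has positive $\mathcal H^{l-1}$ measure. □

**Remark 5.3.** The failure is not caused by a lack of constraint qualification. In the scalar example, the constraint gradient never vanishes. In the unconstrained examples with $l\ge2$, the vectors (4.6) are independent everywhere. Decreasing $z_n$ at $(x,\bar\zeta)$ improves the second objective to first order and changes the others only to higher order. These points are therefore not locally Geoffrion properly efficient, and the exponent in Corollary 4.4 cannot be lowered in all dimensions either.

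## 6 Concluding Remarks

For piecewise $C^{1,\alpha}$ data and the perturbations in $\mathrm P(v,u)$, strong Kuhn-Tucker optimality is generic in every dimension, in the sense of Theorem 4.2, exactly when $\alpha\ge\sqrt2-1$. In that range no regularity condition has to be verified. The theorem gives no information about parts of the efficient front that have $\mathcal H^{l-1}$ measure zero.

Two questions remain open. The dimension of our counterexample grows as $\alpha$ approaches $\sqrt2-1$, and we have not determined the threshold in a fixed dimension. Also, sharpness is proved for a linear perturbation common to all objectives. Independent perturbations of the objectives may allow a smaller exponent.
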